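# Optimal Block Sizes in Tight SDP Relaxations of Robust Convex Quadratic Programs under Intersection Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

We consider a convex quadratic constraint whose data depend affinely on a parameter in a bounded intersection $T$ of possibly degenerate ellipsoids. We determine how large the matrix blocks in an exact semidefinite formulation of its robust counterpart must be, allowing any finite number of blocks and auxiliary variables. When the right-hand side is a free affine function of the parameter and the Hessians do not all vanish, the least block size is one more than an invariant of the Hessians, called their *width*. This leads to a trichotomy. If $T$ is a polytope, blocks of size two always suffice. If the extreme points of $T$ form a one-dimensional set, size two does not always suffice, but a size depending only on $T$ works for any number of decision variables. In every other case, already for a three-dimensional ball, no fixed size suffices. For a free right-hand side, we also characterize the existence of a second-order cone formulation, and we give strictly convex examples in which every such formulation is exponentially large in the dimension of $T$.

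Keywords: Robust optimization, convex quadratic program, SDP relaxation, second-order cone, semidefinite extension degree.

2020 Mathematics Subject Classification: 90C17, 90C22, 90C20, 14P10.

## 1. Introduction

A robust convex program requires its constraints to hold for every value of a parameter in an uncertainty set. It is therefore semi-infinite, and it is usually solved by conversion to a finite conic program [2]. The cost of solving that program depends strongly on the size of its matrix blocks. Blocks of size two give a second-order cone program (SOCP), whereas the standard semidefinite programming (SDP) relaxations have a block that grows with the number of decision variables.

Chuong and Jeyakumar [6], extending [14], treated SOS-convex constraints that depend affinely on a parameter in a bounded intersection of ellipsoids. They obtained an SDP relaxation that is tight under a well-posedness condition and attains its value under a KKT qualification condition. Their model requires convexity only of each realized constraint, so the individual coefficient polynomials may be nonconvex. For quadratic data in $n$ variables, their relaxation has a block of size $n+1$; see [16] for related formulations. On the other hand, Goldfarb and Iyengar [10] obtained SOCPs in several special cases, including polytopic uncertainty and affine uncertainty with positive semidefinite coefficient matrices. These results do not say when a large block is really needed.

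The least block size in an exact formulation of a convex set is Averkov's *semidefinite extension degree* [1]. Fawzi [8] proved that it is three for the cone of $3\times3$ positive semidefinite matrices. Averkov [1] and Saunderson [17] obtained general lower bounds from neighborliness of faces. In the opposite direction, Scheiderer proved that size two suffices for closed convex semialgebraic sets in the plane [19], and for compact ones with Nash-smooth, positively curved boundary [20].

Here we determine the optimal block size for the quadratic case of the model of [6]. For a constraint with a free right-hand side and a nonzero family of Hessians, it is one plus the width of that family (Theorem 2.2). The same number is optimal for relaxations that are tight for all linear objectives attaining their minimum (Corollary 2.3).

Our main result, Theorem 4.4, classifies the bounded intersection ellipsoidal sets $T$. Let $\beta(T)$ be the supremum of the optimal block sizes of all such robust convex quadratic constraints over $T$, in any number of variables. Let $e(T)$ be the dimension of the set of extreme points of $T$. Then

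$$\beta(T)=2\ \text{ if } e(T)=0,\qquad 3\le\beta(T)<\infty\ \text{ if } e(T)=1,\qquad \beta(T)=\infty\ \text{ if } e(T)\ge2 .$$

With two uncertain parameters, $3\times3$ blocks always suffice. With three parameters in a Euclidean ball, no fixed size does. The upper bound for curves comes from the Riemann–Roch theorem, and the lower bound for surfaces from an explicit construction on a tree. The lower bound does not come from embedding a large matrix inequality: no feasible set in the model of [6], of any degree, projects onto the set of $4\times4$ positive semidefinite matrices with first entry one (Proposition 4.6).

We also give a first-order condition that is necessary and sufficient for an SOCP formulation when the right-hand side is free (Theorem 3.1). It holds whenever all the Hessians are positive definite, but exponentially many cones may then be needed (Theorem 3.3).

Section 2 proves the block size formula. Section 3 treats SOCP formulations. Section 4 classifies the uncertainty sets, and Section 5 lists some remaining questions.

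## 2. The optimal block size

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and positive semidefinite cone $S^n_+$. We write $A[x]:=x^\top Ax$. We use standard facts on semialgebraic sets [4]: semialgebraic selections exist, a semialgebraic set is a finite union of smooth manifolds, and a semialgebraic map on $\mathbb R^n$ is differentiable on a dense open set.

A *$(k,N)$-formulation* of a set $C$ is a description

$$C=\{z\mid \exists\eta:\ (z,\eta)\in H,\ L_1(z,\eta)\succeq0,\ldots,L_N(z,\eta)\succeq0\},\tag{1}$$

where $H$ is an affine subspace and the $L_j$ are affine maps into symmetric matrices of size at most $k$. The least $k\ge1$ for which a formulation exists is denoted by $\operatorname{sxdeg}C$. It does not increase under affine images, affine preimages or finite intersections. The sets with $\operatorname{sxdeg}C\le2$ are those with an SOCP formulation.

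**Model problem.** We study the program

$$\text{(P)}\qquad \inf_{x\in\mathbb R^n}\{f(x)\mid g_j(x,t)\le0\ \ \forall t\in T_j,\ j=1,\ldots,q\}.$$

Each $g_j$ is affine in $t$, and $f$ and $g_j(\cdot,t)$, $t\in T_j$, are convex polynomials. Except in Proposition 4.6, their degree in $x$ is at most two.

**Uncertainty sets.** Throughout the paper, an uncertainty set is a nonempty bounded set

$$T=\{t\in\mathbb R^s\mid q_l(t):=\|W_lt\|^2+a_l^\top t+b_l\le0,\ l=1,\ldots,m\}.\tag{2}$$

The cone $\widehat T:=\{\lambda(1,t)\mid\lambda\ge0,\ t\in T\}$ has an SOCP formulation. Indeed, $(\mu_0,\mu')\in\widehat T$ if and only if there are numbers $\eta_{li}$ with

$$\begin{pmatrix}\mu_0&(W_l\mu')_i\\ (W_l\mu')_i&\eta_{li}\end{pmatrix}\succeq0,\qquad \sum_i\eta_{li}=-a_l^\top\mu'-b_l\mu_0\qquad\text{for all } l,i.$$

When $\mu_0=0$, these conditions make $\mu'$ a recession direction of $T$, so $\mu'=0$.

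**Robust epigraph.** The quadratic part of a constraint is $Q(t)[x]$, where $Q(t)=Q_0+\sum_it_iQ_i\in S^n$ and $Q(t)\succeq0$ on $T$. We call such a pencil *admissible*, and set

$$E(Q,T):=\{(x,y_0,y)\in\mathbb R^n\times\mathbb R\times\mathbb R^s\mid Q(t)[x]\le y_0+t^\top y\ \ \forall t\in T\}.$$

This is itself the feasible set of one robust convex quadratic constraint, and it satisfies the Slater condition. The feasible set of any robust constraint with quadratic part $Q$ is an affine preimage of it. So $E(Q,T)$ is the worst case for a given quadratic part.

**Width.** Subspaces $V_1,\ldots,V_M\subset\mathbb R^n$ *carry* a set of matrices if each member is a finite sum of matrices $vv^\top$ with $v\in V_1\cup\cdots\cup V_M$. The *width* $w(Q,T)$ is the least $r$ such that finitely many subspaces of dimension at most $r$ carry $Q(T)$. If only coordinate subspaces are allowed, one obtains the factor width of [5].

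The matrices carried by given subspaces form a convex cone. Hence every polytope in $S^n_+$ is carried by finitely many lines. In particular, so is a neighborhood of any positive definite matrix.

We need a standard consequence of conic duality, which underlies the factorization theorem of Gouveia, Parrilo and Thomas [11].

**Lemma 2.1.** (Certificates with the same blocks) *If $C\ne\emptyset$ has a $(k,N)$-formulation, then it has a formulation (1), with no more and no larger blocks, such that an affine function $\ell$ is nonnegative on $C$ if and only if*

$$\ell(z)=c+\sum_j\langle B_j,L_j(z,\eta)\rangle\quad\text{on }H,\qquad\text{for some } c\ge0,\ B_j\succeq0.\tag{3}$$

*In particular, the set of these functions has a formulation with blocks of the same sizes and one extra scalar inequality.*

*Proof.* Replace $H$ by the affine hull of the feasible pairs $(z,\eta)$. The kernel of $L_j$ at a relative interior feasible point is annihilated by $L_j$ at every feasible point, and hence on all of $H$. Restrict $L_j$ to the orthogonal complement of this kernel, and discard empty blocks. The system is now strictly feasible, so (3) follows from strong conic duality [3]. The identity in (3) is a finite system of linear equations in $(\ell,c,B_j)$. $\square$

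The lower bound in the next theorem comes from differentiating (3) at a generic point. Generic smoothness of semialgebraic lifts was used by Scheiderer [18] and Fawzi [9] to exclude semidefinite formulations altogether.

**Theorem 2.2.** (Block size formula) *Let $Q$ be admissible for $T$.*

(i) *If $E(Q,T)$ has a $(k,N)$-formulation, then $Q(T)$ is carried by at most $kN$ subspaces of dimension at most $k-1$.*

(ii) *If $Q(T)\ne\{0\}$, then $\operatorname{sxdeg}E(Q,T)=1+w(Q,T)$.*

*Proof.* Write $E:=E(Q,T)$ and $z(x):=(x,Q_0[x],\ldots,Q_s[x])\in E$. For $p\in\mathbb R^n$ and $t\in T$, define

$$\ell_{p,t}(x,y_0,y):=y_0+t^\top y-2p^\top Q(t)x+Q(t)[p].$$

Its minimum over $p$ is $y_0+t^\top y-Q(t)[x]$. Therefore

$$E=\{z\mid \ell_{p,t}(z)\ge0\ \ \forall p\in\mathbb R^n,\ t\in T\},\qquad \ell_{p,t}(z(x))=Q(t)[x-p].\tag{4}$$

[**Differentiating a formulation**] Take a formulation of $E$ as in Lemma 2.1. Choose $\eta(x)$ semialgebraically so that $(z(x),\eta(x))$ is feasible, and put $R_j(x):=L_j(z(x),\eta(x))^{1/2}$. Fix a point $p$ at which all these semialgebraic maps are differentiable. Let $D_{ji}$ be the derivative at $p$ of the $i$th column of $R_j$, and set

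$$V_{ji}:=D_{ji}^\top\big(\ker R_j(p)\big).$$

There are at most $kN$ such subspaces. If $R_j(p)\ne0$, then $\dim V_{ji}\le k-1$. If $R_j(p)=0$, the derivative of $R_j$ at $p$ vanishes because $R_j\succeq0$ everywhere, and so $V_{ji}=\{0\}$.

Let $t\in T$. By (3) and (4), there are $c\ge0$ and $B_j\succeq0$ with

$$Q(t)[x-p]=c+\sum_j\|B_j^{1/2}R_j(x)\|_F^2\qquad\forall x\in\mathbb R^n.$$

Taking $x=p$ gives $c=0$ and $B_j^{1/2}R_j(p)=0$. Now take $x=p+\sigma h$, divide by $\sigma^2$ and let $\sigma\to0$. This yields

$$Q(t)=\sum_{j,i}D_{ji}^\top B_jD_{ji}.$$

Each $B_j$ is a sum of matrices $bb^\top$ with $b\in\ker R_j(p)$. Thus the subspaces $V_{ji}$, which do not depend on $t$, carry $Q(t)$. This proves (i) and the inequality $\ge$ in (ii).

[**Splitting nonnegative quadratics**] Suppose that $V_1,\ldots,V_M$ carry a matrix $A$, and let the rows of $P_j$ form a basis of $V_j$. A nonnegative quadratic $\varphi$ with quadratic part $A$ attains its minimum at some $x^*$, and $\varphi(x)=A[x-x^*]+\varphi(x^*)$. Hence a quadratic with quadratic part $A$ is nonnegative if and only if

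$$\varphi(x)=\sum_{j=1}^MZ_j[(P_jx,1)]\qquad\text{for some } Z_j\in S_+^{1+\dim V_j}.\tag{5}$$

[**Constructing a formulation**] Let $r:=w(Q,T)\ge1$. Let $\mathcal V$ consist of the affine functions $\mu^\top(y_0,y)+2b^\top x+c$ for which $\mu\in\widehat T$ and

$$\sum_{i=0}^s\mu_iQ_i[x]+2b^\top x+c\ge0\qquad\forall x\in\mathbb R^n.$$

By (5), $\operatorname{sxdeg}\mathcal V\le1+r$. The members of $\mathcal V$ are nonnegative on $E$, and they include every $\ell_{p,t}$. So $z\in E$ if and only if evaluation at $z$ is nonnegative on $\mathcal V$. Lemma 2.1, applied to $\mathcal V$, gives $\operatorname{sxdeg}E\le1+r$. $\square$

**Relaxation problems.** Let $\hat g_j(x,\mu)$ be linear in $\mu$ with $\hat g_j(x,(1,t))=g_j(x,t)$. The relaxation of [6] is

$$\text{(SDP)}\qquad\sup\Big\{\gamma\ \Big|\ f+\sum_j\hat g_j(\cdot,\mu_j)-\gamma\text{ is a sum of squares},\ \mu_j\in\widehat T_j\Big\}.$$

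To compare it with other schemes, we call any set $\mathcal V$ of affine functions nonnegative on $C$ a *relaxation* of $C$. It is *tight* for a linear objective $f$ if $\sup\{\gamma\mid f-\gamma\in\mathcal V\}=\inf_Cf$.

**Corollary 2.3.** (Optimal tight relaxations)

(i) *Suppose that the pencil of each constraint of* (P) *has width at most $r$, where $r\ge1$. Then* (SDP) *can be written with blocks of size at most $1+r$, without changing its set of feasible $(\gamma,\mu_1,\ldots,\mu_q)$.*

(ii) *If a relaxation $\mathcal V$ of $E(Q,T)$ is tight for every linear objective that attains its minimum on $E(Q,T)$, then $\operatorname{sxdeg}\mathcal V\ge1+w(Q,T)$.*

*Proof.* For (i), apply (5) using the subspaces of all the constraints, together with lines carrying the Hessian of $f$.

For (ii), note that $\ell_{p,t}$ attains its minimum value zero at $z(p)$. By tightness, it lies in the closure of $\mathcal V$. By (4), $E(Q,T)$ is the set on which all members of $\mathcal V$ are nonnegative. Now apply Lemma 2.1 and Theorem 2.2(i). $\square$

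In particular, the tightness and attainment results [6, Theorems 2.4 and 3.2] hold, under their original hypotheses, with the smaller blocks in (i).

**Example 2.4.** (A disc) Let $T$ be the unit disc and

$$Q(t)=\begin{pmatrix}1+t_1&t_2\\t_2&1-t_1\end{pmatrix}.$$

On the unit circle, $Q(t)$ has rank one and its range runs through all lines in $\mathbb R^2$. Thus $w(Q,T)=2$ and $\operatorname{sxdeg}E(Q,T)=3$. Writing $y_0+t^\top y=\langle Q(t),Y\rangle$ identifies $E(Q,T)$ with $\{(x,Y)\mid Y\succeq xx^\top\}$, and hence with $\{X\in S^3_+\mid X_{11}=1\}$. This recovers Fawzi's theorem [8] that $S^3_+$ has no SOCP formulation.

## 3. Second-order cone formulations

We now describe the pencils of width at most one. Write $Q'(d):=\sum_id_iQ_i$, and let $\mathcal T(t)$ be the tangent cone of $T$ at $t$.

This cone is polyhedral. To see this, restrict (2) to the affine hull of $T$ and discard the $q_l$ that vanish on $T$, since they vanish on that hull too. The remaining system satisfies the Slater condition, so its tangent cones are obtained by linearizing the active constraints.

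**Theorem 3.1.** (Characterization of SOCP formulations) *For an admissible pencil $Q$, the following are equivalent.*

(a) *$E(Q,T)$ has an SOCP formulation.*

(b) *$Q$ is positive semidefinite on some polytope containing $T$.*

(c) *For all $t\in T$, $d\in\mathcal T(t)$ and $x\in\ker Q(t)$, the equality $Q'(d)[x]=0$ implies $Q'(d)x=0$.*

*Proof.* [(a) $\Longleftrightarrow$ (b)] Under (a), Theorem 2.2(i) places $Q(T)$ in a polyhedral subcone of $S^n_+$. Its preimage under $Q$, intersected with a box containing $T$, is the required polytope. Conversely, (b) gives $w(Q,T)\le1$. Then (a) follows from Theorem 2.2(ii), or from Lemma 2.1 applied to $T$ if $Q(T)=\{0\}$.

[(b) $\Longrightarrow$ (c)] Every $d\in\mathcal T(t)$ is a feasible direction of the polytope at $t$, so $Q(t)+\epsilon Q'(d)\succeq0$ for some $\epsilon>0$. For $x$ as in (c), the quadratic form of this matrix vanishes at $x$. Hence the matrix annihilates $x$, and $Q'(d)x=0$.

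[(c) $\Longrightarrow$ (b)] Fix $t\in T$ and $d\in\mathcal T(t)$. For $x\in\ker Q(t)$, the affine function $Q(\cdot)[x]$ is minimized over $T$ at $t$. So $Q'(d)$ is positive semidefinite on $\ker Q(t)$. By (c), the null space of this restricted form is annihilated by both $Q(t)$ and $Q'(d)$. On the orthogonal complement of that null space, $Q'(d)$ is positive definite on the kernel of $Q(t)$. A Schur complement now shows that $Q(t+\epsilon d)\succeq0$ for small $\epsilon>0$.

Apply this to finitely many generators $d_i$ of $\mathcal T(t)$. The convex hull of $t$ and the points $t+\epsilon d_i$ contains a neighborhood of $t$ in $T$, and $Q\succeq0$ on it. Finitely many such polytopes cover $T$, and their convex hull satisfies (b). $\square$

For a single ellipsoid, the criterion becomes a normal form.

**Corollary 3.2.** (Ball uncertainty) *Let $T$ be the unit ball and let $Q$ be admissible. Then $E(Q,T)$ has an SOCP formulation if and only if $Q$ is congruent to the direct sum of a diagonal pencil and a pencil that is positive definite on all of $T$. Either summand may be absent.*

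*Proof.* Both kinds of summand have width at most one, which proves sufficiency.

Conversely, assume (c). Since $0$ is interior to $T$, the kernel of $Q_0$ is annihilated by the whole pencil. Split it off and normalize $Q_0=I$. Then $Q(t)\succ0$ for $\|t\|<1$. Suppose that $\|t\|=1$ and $Q(t)x=0$. If $d\perp t$, then $\pm d\in\mathcal T(t)$, so $Q'(d)[x]=0$ and hence $Q'(d)x=0$. Also $Q'(t)x=-x$. Thus $Q_ix=-t_ix$ for every $i\ge1$.

The span of the common eigenvectors of $Q_1,\ldots,Q_s$ and its orthogonal complement are both invariant. The pencil is diagonalizable on the first, and has no kernel on the second for any $t\in T$. $\square$

If every constraint satisfies Theorem 3.1(c), then (P) is an SOCP. By a recent result of Hu [13], it then has a dual SOCP that attains the optimal value whenever that value is finite, with no qualification condition. However, the SOCP formulation may have to be very large.

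**Theorem 3.3.** (Exponential cost of small blocks) *Let $T$ be the unit ball in $\mathbb R^s$, $s\ge2$, and let $n=s(s+1)/2$. There is a pencil with $\frac1{256s}I_n\preceq Q(t)\preceq3I_n$ on $T$ such that:*

(i) *$E(Q,T)$ has an SOCP formulation, and also a formulation with one block of size at most $n+1$ and $O(s)$ blocks of size at most two;*

(ii) *every $(k,N)$-formulation of $E(Q,T)$ satisfies $kN\,(65s)^{k-1}\ge2^s$.*

*Proof.* [**The pencil**] The variables are $x\in\mathbb R^s$ and a skew-symmetric $s\times s$ matrix $X$, normed by $\|X\|^2=\sum_{i<j}X_{ij}^2$. This norm dominates the operator norm. With $\delta:=1/(256s)$, let

$$Q(t)[(X,x)]:=(1+\delta)(\|X\|^2+\|x\|^2)-2t^\top Xx.$$

Its eigenvalues on $T$ lie in $[\delta,2+\delta]$. Part (i) follows from Theorem 3.1 and from the construction in Theorem 2.2 with the single subspace $\mathbb R^n$.

[**Locating the parameter from one summand**] Take the subspaces given by Theorem 2.2(i). Fix a unit vector $t$, and write $Q(t)=\sum vv^\top$ with each nonzero $v=(\Omega,b)$ in one of them. A subscript $\perp$ denotes projection onto $t^\perp$. Substituting $X=tx^\top-xt^\top$ gives

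$$(1+\delta)(t^\top x)^2+2\delta\|x_\perp\|^2=\sum(\tilde v^\top x)^2,\qquad\tilde v:=b-\Omega t.$$

Hence $\sum(\tilde v^\top t)^2\ge1$ and $\sum\|\tilde v_\perp\|^2\le2\delta s$. Moreover, $\sum\|v\|^2=\operatorname{tr}Q(t)\le2s^2$. So some summand satisfies

$$\frac{\|\tilde v_\perp\|^2}{2\delta s}+\frac{\|v\|^2}{2s^2}\le2(\tilde v^\top t)^2 .$$

Rescale it so that $\tilde v^\top t=1$. Then $\|v\|\le2s$ and $\|b-(I+\Omega)t\|\le1/8$.

[**Covering the sphere**] In each subspace, fix a $1/16$-net of the ball of radius $2s$ with at most $(65s)^{k-1}$ points. A net point $(\Omega',b')$ within $1/16$ of $v$ satisfies $\|b'-(I+\Omega')t\|\le1/4$. Since $\Omega'$ is skew-symmetric, $(I+\Omega')^{-1}$ has operator norm at most one. So $t$ lies within $1/4$ of $(I+\Omega')^{-1}b'$.

The unit sphere is therefore covered by at most $kN(65s)^{k-1}$ balls of radius $1/4$. After their radii are doubled, they cover the shell $3/4\le\|t\|\le5/4$. Comparing volumes gives

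$$kN(65s)^{k-1}2^{-s}\ge(5/4)^s-(3/4)^s\ge1.\qquad\square$$

## 4. A trichotomy for the uncertainty sets

We now fix $T$ and let the constraint vary. Define

$$\beta(T):=\sup\{\operatorname{sxdeg}E(Q,T)\mid Q\text{ admissible, of any size}\},\qquad e(T):=\dim\operatorname{ext}T,$$

where $\operatorname{ext}T$ is the semialgebraic set of extreme points. Equivalently, $\beta(T)$ is the supremum of $\operatorname{sxdeg}$ over the feasible sets of all robust convex quadratic constraints with affine uncertainty in $T$.

**Lemma 4.1.** (A supporting paraboloid) *Let $1\le e\le e(T)$. There are affine maps $u:\mathbb R^s\to\mathbb R^s$ and $\tau:\mathbb R^s\to\mathbb R$, a smooth $e$-dimensional manifold $\Sigma\subset T$, and a point $\bar t\in\Sigma$ such that*

$$\tau\ge\|u\|^2\text{ on }T,\qquad\tau=\|u\|^2\text{ on }\Sigma,\qquad u(\bar t)=0,$$

*and $u_1,\ldots,u_e$ are local coordinates on $\Sigma$ at $\bar t$.*

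*Proof.* Choose a smooth $e$-dimensional manifold $\Sigma\subset\operatorname{ext}T$ on which the set $\mathcal J$ of active constraints in (2) is constant. Fix $\bar t\in\Sigma$. Choose a square matrix $W$ with $W^\top W=\sum_{l\in\mathcal J}W_l^\top W_l$, and put

$$u(t):=W(t-\bar t),\qquad \tau:=\|u\|^2-\sum_{l\in\mathcal J}q_l.$$

Then $\tau$ is affine and the three relations hold.

Suppose that $d$ is tangent to $\Sigma$ at $\bar t$ and $Wd=0$. For $l\in\mathcal J$ we have $W_ld=0$ and $\nabla q_l(\bar t)^\top d=0$, so $q_l$ vanishes on $\bar t+\mathbb Rd$. Thus $\bar t\pm\epsilon d\in T$ for small $\epsilon$, and extremality forces $d=0$. So $u|_\Sigma$ is an immersion at $\bar t$, and it remains to renumber the coordinates of $u$. $\square$

For curves of extreme points, the width is bounded independently of the size of the pencil. We use the following consequence of the Riemann–Roch theorem and Serre duality [15, Section 7.3]: on a smooth, projective, geometrically connected curve of genus $\mathsf g$, a line bundle of degree greater than $2\mathsf g-2$ has vanishing $H^1$.

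**Proposition 4.2.** (Bounded width along curves) *If $e(T)=1$, there is a number $r(T)$ such that $w(Q,T)\le r(T)$ for every admissible pencil $Q$. If moreover $s=2$, one can take $r(T)=2$.*

*Proof.* [**Reduction to one side of a point**] Since $T$ is the convex hull of its extreme points, it suffices to carry $Q(\operatorname{ext}T)$. Finitely many points are handled by lines. The other extreme points lie on finitely many irreducible real algebraic curves, each with infinitely many real points, and we treat these curves separately.

Let $X$ be the nonsingular projective model over $\mathbb R$ of one such curve, and let $\mathsf g$ be its genus. All but finitely many real points of the curve come from $X(\mathbb R)$. Let $D\neq0$ be the least effective divisor bounding the poles of the coordinate functions $t_1,\ldots,t_s$. Put

$$D':=(2\mathsf g+1)D,\qquad r:=\dim H^0(X,\mathcal O_X(D')).$$

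These data do not depend on $Q$.

The set $Z$ of points $z\in X(\mathbb R)$ with $t(z)\in T$ is compact and semialgebraic, so it is a finite union of points and closed arcs. By compactness, it is enough to fix $z_0\in Z$ and a side of $z_0$ contained in $Z$, and to carry $Q(t(z))$ on a short arc of that side by finitely many subspaces of dimension at most $r$. Note that $z_0$ is not in the support of $D$. Let $\mathcal O$ be the local ring of $X$ at $z_0$, with a local parameter $\epsilon$ that is positive on the chosen side.

[**A local factorization**] A symmetric matrix over the discrete valuation ring $\mathcal O$ can be diagonalized by congruence. Absorbing even powers of $\epsilon$ into the factors, we obtain

$$Q=A^\top\Delta A,\qquad\Delta=\operatorname{diag}(\epsilon^{\kappa_1}c_1,\ldots,\epsilon^{\kappa_\rho}c_\rho),\qquad\kappa_i\in\{0,1\}.$$

Here $\rho$ is the rank of $Q$ over the function field $\mathbb R(X)$, $A\in\mathcal O^{\rho\times n}$, and the $c_i$ are units. Since $Q\succeq0$ for small $\epsilon>0$, we have $c_i(z_0)>0$. We may assume $\rho\geq1$. Let $\Lambda\subset\mathcal O^n$ be the free module generated by the rows of $A$. It contains the rows of $Q$.

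[**Replacing the factor by one with bounded poles**] Let $\mathcal G\subset\mathcal O_X^n$ be the subsheaf of sections that lie in the row space of $Q$ over $\mathbb R(X)$ and whose germ at $z_0$ lies in $\Lambda$. It is coherent of rank $\rho$, and its stalk at $z_0$ is $\Lambda$.

The entries of $Q$ have poles bounded by $D$. Thus $\rho$ independent rows of $Q$ define an injection $\mathcal O_X(-D)^\rho\to\mathcal G$ whose cokernel has finite support. Twisting by $D'-z_0$ gives a surjection

$$H^1(X,\mathcal O_X(2\mathsf gD-z_0))^\rho\longrightarrow H^1(X,\mathcal G(D'-z_0)).$$

The left side vanishes because $\deg(2\mathsf gD-z_0)\ge2\mathsf g-1$. Hence $H^0(X,\mathcal G(D'))\to\Lambda/\epsilon\Lambda$ is surjective. Lifting the classes of the rows of $A$, we find a $\rho\times n$ matrix $B$, with entries in $H^0(X,\mathcal O_X(D'))$, such that $A=(I+\epsilon U)B$ for some $U\in\mathcal O^{\rho\times\rho}$. Therefore

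$$Q=B^\top GB,\qquad G:=(I+\epsilon U)^\top\Delta(I+\epsilon U).$$

[**Extracting the subspaces**] Expand $G=G_0+\epsilon G_1+O(\epsilon^2)$. The matrix $G_0=\Delta(z_0)$ is positive semidefinite. On its kernel, $G_1$ is the positive definite diagonal form with entries $c_i(z_0)$, $\kappa_i=1$. So $G_0+\epsilon_0G_1\succ0$ for some $\epsilon_0>0$. The identity

$$G=\Big(1-\frac\epsilon{\epsilon_0}\Big)G_0+\frac\epsilon{\epsilon_0}\big(G_0+\epsilon_0G_1+O(\epsilon)\big)$$

shows that finitely many lines $\mathbb Rv_j$ carry $G$ for all small $\epsilon\ge0$. The coordinates of $B(z)^\top v_j$ belong to a function space of dimension $r$. So, as $z$ varies, this vector stays in a fixed subspace of $\mathbb R^n$ of dimension at most $r$. These subspaces carry $Q$ on the arc.

[**Two parameters**] If $s=2$, all but finitely many extreme points lie on finitely many arcs of ellipses and parabolas contained in $T$. After subdivision, each arc has the form $t(z)=P(z)/\pi(z)$, $0\le z\le1$, where $P$ and $\pi$ have degree at most two and $\pi>0$. Then $\pi(z)Q(t(z))$ is a quadratic matrix polynomial that is positive semidefinite on $[0,1]$. By the matrix Markov–Lukács theorem [7], every such polynomial has the form

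$$\sum_j(a_j+zb_j)(a_j+zb_j)^\top+z(1-z)C,\qquad a_j,b_j\in\mathbb R^n,\quad C\succeq0.$$

It is carried by the subspaces $\operatorname{span}\{a_j,b_j\}$ and finitely many lines. $\square$

No such bound exists along a surface. In the following construction, the constraint nearly forces the decision variables to be monomials in $u$ times a common vector. These monomials lie on few lattice lines, but their pairwise products are numerous enough to produce the square of a long polynomial.

**Proposition 4.3.** (Unbounded width along surfaces) *If $e(T)\ge2$, then for every integer $K\ge2$ there is an admissible pencil $Q$ of size $n\le13sK^{10}$ with $w(Q,T)\ge K/(5s)$.*

*Proof.* Take $u,\tau,\Sigma$ from Lemma 4.1 with $e=2$.

[**Variables on a tree**] Put $\nu:=K^4$, $L:=2K^4$ and

$$\mathcal A:=\{0,1,\ldots,K^2-1\}\cup\{jK^2\mid0\le j<2K^2\}.$$

Then $|\mathcal A|\le3K^2$, and every integer $i$ with $0\le i<L$ can be written as $i=a(i)+b(i)$ with $a(i),b(i)\in\mathcal A$.

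We use words in the alphabet $\{1,\ldots,s\}$, with exponents denoting repetition. For a word $\omega=i_1\cdots i_p$, write $u^\omega:=u_{i_1}\cdots u_{i_p}$. Define

$$\mathcal I:=\{1^a\mid0\le a\le L\}\cup\{1^a2^b\mid a\in\mathcal A,\ 1\le b\le L-a\},$$

$$\mathcal N:=\{\emptyset\}\cup\{\omega i\mid\omega\in\mathcal I,\ 1\le i\le s\}.$$

The set $\mathcal I$ is closed under taking prefixes, so $\mathcal I\subset\mathcal N$. For $a\in\mathcal A$, let $\omega_a:=1^a2^{L-a}\in\mathcal I$.

The decision vector is $x=(x_\omega)_{\omega\in\mathcal N}$, where each $x_\omega\in\mathbb R^\nu$ has coordinates numbered $0,\ldots,\nu-1$. Since $|\mathcal I|\le12K^6$, its dimension is at most $13sK^{10}$. For $\xi\in\mathbb R^\nu$, put $J(u)\xi:=(u^\omega\xi)_{\omega\in\mathcal N}$.

[**The pencil**] Define

$$R:=\sum_{\omega\in\mathcal I}\Big(\sum_{i=1}^s\|x_{\omega i}-u_ix_\omega\|^2+(\tau-\|u\|^2)\|x_\omega\|^2\Big),\qquad S:=\tau\sum_{a\in\mathcal A}\sum_{i=1}^s\|x_{\omega_ai}\|^2,$$

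$$c(x):=\sum_{i,j=0}^{\nu-1}\big(x_{\omega_{a(i+j)}}\big)_i\,\big(x_{\omega_{b(i+j)}}\big)_j .$$

The terms of $R$ that are quadratic in $u$ cancel. Hence, for any constant $\kappa>0$,

$$Q(t)[x]:=R+S+\kappa\tau c(x)$$

is affine in $(u,\tau)$, and so in $t$. The choice of $a(\cdot)$ and $b(\cdot)$ gives

$$c(J(u)\xi)=\Big(\sum_{i=0}^{\nu-1}u_1^iu_2^{L-i}\xi_i\Big)^2.\tag{6}$$

[**Admissibility**] Let $\bar\tau:=\max_T\tau$. A pair $(u,\tau)$ with $\|u\|^2\le\tau$ is a convex combination of two pairs $(u',\tau)$ with $\|u'\|^2=\tau$. It therefore suffices to check positivity when $\tau=\|u\|^2\le\bar\tau$. The positive constants $C_i$ below depend only on $K$, $s$ and $\bar\tau$.

Induction on the length of a word gives $\|x-J(u)x_\emptyset\|\le C_1\sqrt R$. Let $Y:=(\sum_{a\in\mathcal A}\|x_{\omega_a}\|^2)^{1/2}$. The form $c$ involves only the variables $x_{\omega_a}$, and $c(J(u)x_\emptyset)\ge0$ by (6). Thus

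$$c(x)\ge-C_2\big(Y\sqrt R+R\big).$$

Moreover,

$$\tau^2Y^2=\tau\sum_{a,i}\|u_ix_{\omega_a}\|^2\le2\bar\tau R+2S.$$

Together these inequalities give $\tau c(x)\ge-C_3(R+S)$. With $\kappa:=1/C_3$, the pencil is admissible.

[**Approximating the moment curve**] Suppose that subspaces $V_1,\ldots,V_M$ of dimension at most $r$ carry $Q(T)$. Let $\gamma(\lambda):=(1,\lambda,\ldots,\lambda^{\nu-1})^\top$, and fix $\theta,\zeta>0$. For small $\sigma>0$, take the point $t\in\Sigma$ near $\bar t$ with $(u_1,u_2)=(\sigma\theta,\sigma\zeta)$. There $u=O(\sigma)$ and $\tau=\|u\|^2>0$.

At $x=J(u)\xi$ we have $R=0$ and $S=\tau\|u\|^2\sum_{a\in\mathcal A}(u^{\omega_a})^2\|\xi\|^2$. By (6),

$$\frac{J(u)^\top Q(t)J(u)}{\kappa\tau(\sigma\zeta)^{2L}}=\gamma\gamma^\top+O(\sigma^2)I_\nu,\qquad\gamma:=\gamma(\theta/\zeta).\tag{7}$$

The left side is a sum of matrices $yy^\top$, with each $y$ in some $J(u)^\top V_j$. By (7), the squared components of these vectors along $\gamma$ sum to at least $\|\gamma\|^2$, while their squared components orthogonal to $\gamma$ sum to $O(\sigma^2)$. Hence one of them, after rescaling, satisfies

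$$y\in J(u)^\top V_j\ \text{ for some } j,\qquad y=\gamma(\theta/\zeta)+O(\sigma).\tag{8}$$

[**Selecting a grid**] Let $\theta$ range over $\{2,2^2,\ldots,2^P\}$ and $\zeta$ over $\{3,3^2,\ldots,3^P\}$, so that all ratios $\theta/\zeta$ are distinct. By the bipartite Ramsey theorem, we can choose $P$ so that every coloring of this grid with $M$ colors has a monochromatic subgrid with $K^3$ values of $\theta$ and $K$ values of $\zeta$.

Any $\nu$ of the vectors $\gamma(\theta/\zeta)$ are linearly independent, by the Vandermonde determinant. Fix $\sigma$ so small that the same holds for the vectors $y$ in (8), and color each grid point by its index $j$. We obtain one subspace $V=V_j$ and a $K^3\times K$ subgrid on which the spaces $J(u)^\top V$ together span $\mathbb R^\nu$.

[**Counting dimensions**] For a fixed $v=(v_\omega)\in V$,

$$J(u)^\top v=v_\emptyset+\sum_{i=1}^su_i\Big(\phi_i(u_1)+\sum_{a\in\mathcal A}u_1^a\,\psi_{ia}(u_2)\Big),$$

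where

$$\phi_i(z):=\sum_{a=0}^Lz^av_{1^ai},\qquad \psi_{ia}(z):=\sum_{b=1}^{L-a}z^bv_{1^a2^bi}.$$

On the subgrid, $u_1$ takes $K^3$ values and $u_2$ takes $K$ values. So all the vectors $J(u)^\top v$ lie in the span of at most

$$1+sK^3+s|\mathcal A|K\le5sK^3$$

vectors. Letting $v$ run through a basis of $V$ gives $K^4=\nu\le5sK^3r$, as required. $\square$

We can now prove the main result.

**Theorem 4.4.** (Trichotomy) *Let $T$ be a nonempty bounded intersection ellipsoidal set as in* (2).

(i) *If $e(T)=0$, that is, if $T$ is a polytope, then $\beta(T)=2$.*

(ii) *If $e(T)=1$, then $3\le\beta(T)<\infty$. If also $T\subset\mathbb R^2$, then $\beta(T)=3$.*

(iii) *If $e(T)\ge2$, then $\beta(T)=\infty$. More precisely, there is a constant $c_s>0$ and there are admissible pencils of arbitrarily large sizes $n$ with $\operatorname{sxdeg}E(Q,T)\ge c_sn^{1/10}$.*

*Proof.* Part (i) follows from Theorems 2.2 and 3.1. Part (iii) and the upper bounds in (ii) follow from Theorem 2.2 and Propositions 4.2 and 4.3.

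For the lower bound in (ii), apply Lemma 4.1 with $e=1$. For $(x_0,x')\in\mathbb R\times\mathbb R^s$, set

$$Q(t)[(x_0,x')]:=\|x'-x_0u\|^2+(\tau-\|u\|^2)x_0^2=\|x'\|^2-2x_0u^\top x'+\tau x_0^2 .$$

This pencil is admissible, and $x=(1,0)$ lies in $\ker Q(\bar t)$. Let $d\ne0$ be tangent to $\Sigma$ at $\bar t$, so that $d\in\mathcal T(\bar t)$. The derivative of $\tau$ in the direction $d$ is zero, while that of $u$ is not. Hence $Q'(d)[x]=0$ and $Q'(d)x\ne0$. By Theorem 3.1, $\operatorname{sxdeg}E(Q,T)\ge3$. $\square$

**Example 4.5.** (Common uncertainty sets) Boxes and polyhedral budget sets have $\beta=2$. A disc or a quarter disc has $\beta=3$. The product of a disc and a box has $3\le\beta<\infty$. A product of two discs, a ball in $\mathbb R^s$ with $s\ge3$, and the restricted ellipsoidal sets of [6, (37)] with $s\ge3$ all have $\beta=\infty$.

The model thus requires arbitrarily large matrix inequalities. In contrast, it is unable to express some quite small ones.

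**Proposition 4.6.** (Normal cones) *Let $F$ be the feasible set of* (P)*, where the convex polynomials $g_j(\cdot,t)$ may have any degree. Every normal cone of an affine image of $F$ has an SOCP formulation. In particular, $\{X\in S^4_+\mid X_{11}=1\}$ is not such an image.*

*Proof.* Assume $F\neq\emptyset$ and work within its affine hull. Let $\mathcal C$ be the closed convex cone generated by the restrictions of all the polynomials $g_j(\cdot,t)$, $t\in T_j$. It is the double dual of a linear image of $\prod_j\widehat T_j$, so $\operatorname{sxdeg}\mathcal C\le2$ by Lemma 2.1. Its members are convex, and $F$ is the set on which they are all nonpositive. The case $\mathcal C=\{0\}$ is trivial.

Fix a relative interior point $\hat x$ of $F$. A member of $\mathcal C$ that vanishes at $\hat x$ vanishes on $F$ by convexity, and so is the zero polynomial. Hence $\{g\in\mathcal C\mid g(\hat x)=-1\}$ is a compact base of $\mathcal C$. The maximum over this base defines $F$ and satisfies the Slater condition. The standard formulas for the subdifferential of a maximum and the normal cone of a sublevel set [12, Chapter VI] give

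$$N_F(x)=\{\nabla g(x)\mid g\in\mathcal C,\ g(x)=0\}.$$

This cone has an SOCP formulation. So does every normal cone of an affine image of $F$, being a linear preimage of some $N_F(x)$.

Finally, $\{X\in S^4_+\mid X_{11}=1\}$ is affinely isomorphic to $\{(x,Y)\in\mathbb R^3\times S^3\mid Y\succeq xx^\top\}$. The normal cone of the latter at the origin is $\{0\}\times(-S^3_+)$, which has no SOCP formulation by Example 2.4. $\square$

## 5. Conclusion and further work

For a robust convex quadratic constraint with affine intersection ellipsoidal uncertainty and a free right-hand side, the width of the Hessian family determines the optimal block size. Whether that size is bounded over all constraints depends only on the dimension of the set of extreme points of the uncertainty set.

Our results concern exact formulations, and the upper bounds on block size do not control the number of blocks. Theorem 3.3 shows that this number can be exponential. Natural next questions are the value of $\beta(T)$ when $e(T)=1$ and $s\ge3$, the optimal exponent in Theorem 4.4(iii), and a block size formula for SOS-convex constraints of higher degree.
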